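# A short proof of the hardness of k-means clustering in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short reduction from Vertex Cover to k-means clustering in the plane, which reproves that the latter problem is NP-complete. The reduction accepts an arbitrary graph and outputs an explicit multiset of integer points. The hardness persists for distinct points and for $k=\Theta(n^\epsilon)$, where $n$ is the number of points and $\epsilon$ is any fixed rational with $0<\epsilon\le 1$.

## 1 Introduction

The k-means problem asks where to place $k$ *centers* so that the squared distances from $n$ given points to their nearest centers have the smallest possible sum. Its NP-hardness in the plane was proved by Mahajan, Nimbhorkar and Varadarajan [4], who lay out a Planar 3-SAT formula on a grid, and by Vattani [7], who starts from Exact Cover by 3-Sets. Bai et al. [2, Appendix A] recently gave a reduction from 3-SAT via grid layouts, aimed at running-time lower bounds; we have not examined its details.

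In [4] and [7], choices are encoded by the way a chain of points is split into pairs, so the proofs have to exclude all other ways of distributing the centers. Here we fix every center in advance, up to a small displacement, by giving it a heavy point of its own. The only freedom left is to break ties for light points that are equidistant from two heavy ones. Two light points in the same cluster turn out to be penalized when they make an obtuse angle at the heavy point, and not when they make a right angle. Horizontal and vertical chains therefore cross with no gadget at all. We need no planar source problem, no graph drawing algorithm and no finely tuned distances.

Chains that transmit a choice go back to the work of Papadimitriou [6] and of Megiddo and Supowit [5] on location problems. Mixing heavy and light points is an idea used in [7]. Vertex Cover was reduced to k-means in high dimension, by a different construction, in [1].

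We work with the following decision problem.

**Definition 1.** *Given a finite multiset $S$ of points of $\mathbb{Q}^d$, an integer $k\ge1$ and $L\in\mathbb{Q}$, decide whether $\mathrm{OPT}\le L$, where*
$$\mathrm{OPT}=\min_{T\subset\mathbb{R}^d,\ |T|=k}\ \sum_{x\in S}\min_{c\in T}\|x-c\|^2 .$$

**Theorem 2** ([4, 7])**.** *For $d=2$, the k-means problem is NP-complete.*

The only hardness result we use is the NP-completeness of Vertex Cover [3].

**Definition 3.** *Given a graph $G$ and an integer $t$, Vertex Cover asks whether $\tau\le t$, where $\tau$ is the least size of a set of vertices that meets every edge of $G$.*

The *cost* of a nonempty cluster $C$ is $\min_c\sum_{x\in C}\|x-c\|^2$. Completing the square in $c-z$ gives the standard identity
$$\mathrm{cost}(C)=\sum_{x\in C}\|x-z\|^2-\frac1{|C|}\Big\|\sum_{x\in C}(x-z)\Big\|^2\qquad\text{for every point } z. \tag{1}$$
The value OPT is the least total cost of a partition of $S$ into at most $k$ clusters. By (1) the cost of a partition can be computed exactly in polynomial time, so the problem is in NP.

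## 2 Reduction

Let $G$ have vertices $1,\dots,p$ and edges $\{a_j,b_j\}$, with $a_j<b_j$, for $1\le j\le q$. We may assume $q\ge1$. The *anchors* are the grid points
$$(4v,\,4i),\qquad 1\le v\le p,\quad 0\le i\le 2q .$$
The *light points* form one column for each vertex and one row for each edge (see Fig. 1).

- *Column $v$* consists of its *foot* $(4v,-1)$ and the points $(4v,\,4i-2)$ for $1\le i\le 2q$.
- *Row $j$* consists of the points $(4v+2,\,8j)$ for $a_j\le v<b_j$.

We make one adjustment. For each $j$, move the point $(4a_j,\,8j-2)$ one unit to the left, and the point $(4b_j,\,8j-2)$ one unit to the right. These two points still belong to their columns, and we call them the *hooks* of edge $j$.

```
16     O       O   *   O      row 2
14     *     *           *
12     O       O       O
10     *       *       *
 8     O   *   O   *   O      row 1
 6   *         *         *
 4     O       O       O
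 2     *       *       *
 0     O       O       O
-1     *       *       *      feet
      v=1     v=2     v=3
```

Figure 1: Anchors (`O`) and light points (`*`) for the edges $\{1,3\}$ and $\{2,3\}$. Heights are on the left.

We call a light point *adjacent* to its nearest anchors. A foot is adjacent to one anchor, at distance $1$. Any other light point is adjacent to two anchors, at distance $\sqrt5$ if it is a hook and $2$ otherwise. All remaining anchors are at distance at least $\sqrt{13}$. Each anchor is adjacent to at most four light points.

Let $D$ be the sum, over the light points, of the squared distance to a nearest anchor. The multiset $S$ consists of one copy of each light point and $W=4D$ copies of each anchor. We set
$$k=p(2q+1),\qquad L=D-\frac14+\frac{t+1/2}{D}.$$
Thus $k$ is the number of anchors. Since $D$ is a positive integer and $D=O(pq)$, the construction takes polynomial time.

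**Definition 4.** *An* assignment *$\sigma$ sends each light point to an adjacent anchor. For an anchor $z$, let $m_z$ be the number of light points $x$ sent to $z$, and let $s_z$ be the sum of their* offsets *$x-z$. Put $F(\sigma)=\sum_z\|s_z\|^2$. A* conflict *is a pair of light points that are sent to the same anchor and whose offsets have negative inner product.*

**Lemma 5.** *Let $x$ and $y$ be distinct light points adjacent to an anchor $z$. Then $\langle x-z,\,y-z\rangle$ equals*

- *$-2$ if one of them is a foot, or if one is in row $j$ and the other is a hook of edge $j$;*
- *$-4$ if they are in the same row or in the same column, and neither is a foot;*
- *$0$ in all other cases.*

*Proof.* If one point is a foot, the offsets are $(0,-1)$ and $(0,2)$. Any other two points of a column have offsets $(h,-2)$ and $(h',2)$, where $hh'=0$ because consecutive points of a column are never both hooks. Two points of a row have offsets $(-2,0)$ and $(2,0)$.

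In the remaining case one point is in a row $j$ and the other is in a column. One offset is then horizontal and the other vertical, unless the column point is a hook. Since $z$ has height $8j$, such a hook belongs to edge $j$. The offsets are then $(2,0),(-1,-2)$ at the left end of the row, and $(-2,0),(1,-2)$ at the right end. □

**Lemma 6.** *The maximum of $F(\sigma)$ over all assignments is $D-4\tau$.*

*Proof.* Expand each $\|s_z\|^2$. The squared lengths of the offsets add up to $D$, and every pair sent to the same anchor adds twice its inner product. By Lemma 5, $F(\sigma)$ is obtained from $D$ by subtracting $4$ or $8$ for each conflict, and exactly $4$ for a conflict that involves a foot.

Let $K$ be a vertex cover of size $\tau$. Apart from the feet, send the points of column $v$ down if $v\in K$, and up otherwise. Send all points of row $j$ left if $a_j\in K$, and right otherwise, in which case $b_j\in K$. There is no conflict within a row. Within column $v$ there is one conflict, at the foot, if $v\in K$, and none otherwise. Of the two anchors at the ends of a row, only one receives a point of that row. It lies in the column of a vertex of $K$, so the hook below it has been sent down, away from it. Hence no row point conflicts with a hook, and $F(\sigma)=D-4\tau$.

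It remains to show that every assignment has at least $\tau$ conflicts. Charge each conflict to a single vertex: to $v$ if it involves a point of column $v$, and to $a_j$ if both of its points are in row $j$.

Fix an edge $j$. Walk from the foot of column $a_j$ up to the left hook of edge $j$, then along row $j$, and then from the right hook of edge $j$ down to the foot of column $b_j$. Let $x_0,\dots,x_r$ be the light points visited, and let $z_i$ be the anchor adjacent to both $x_{i-1}$ and $x_i$. Since $x_0$ and $x_r$ are feet, these $r+1$ points can be sent only to the $r$ anchors $z_1,\dots,z_r$. So some $z_i$ receives two of them, necessarily $x_{i-1}$ and $x_i$. By Lemma 5 this pair is a conflict, and it is charged to $a_j$ or $b_j$. The charged vertices therefore form a vertex cover, so there are at least $\tau$ conflicts. □

We now relate assignments to clusterings.

**Lemma 7.** *We have $\mathrm{OPT}\le D$, and more precisely*
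$$\mathrm{OPT}=\min_\sigma\Big(D-\sum_z\frac{\|s_z\|^2}{W+m_z}\Big).$$

*Proof.* An assignment defines $k$ clusters, each made of the $W$ copies of an anchor and the light points sent to it. By (1), their total cost is the expression in parentheses, which is at most $D$. It suffices to show that some optimal clustering has this form.

Take $k$ optimal centers. Their cost is at most $D$, so every anchor has a center within distance $\sqrt{D/W}=1/2$. The $k$ anchors are at least $4$ apart, so this matches anchors and centers one to one, and the copies of each anchor are nearest to its own center. Since $\sqrt5+\frac12<3<\sqrt{13}-\frac12$, a center nearest to a light point belongs to an adjacent anchor. Grouping the points by nearest center thus gives the clustering of an assignment. □

The next lemma completes the proof of Theorem 2.

**Lemma 8.** *If $\tau\le t$, then $\mathrm{OPT}\le L-\frac1{4D}$. If $\tau>t$, then $\mathrm{OPT}\ge L+\frac1{2D}$.*

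*Proof.* Since $0\le m_z\le4$, Lemmas 6 and 7 give
$$D-\frac{D-4\tau}{W}\ \le\ \mathrm{OPT}\ \le\ D-\frac{D-4\tau}{W+4}.$$
The left side equals $D-\frac14+\frac{\tau}{D}=L+\frac{\tau-t-1/2}{D}$. The right side exceeds it by at most $4D/W^2=\frac1{4D}$. Both claims follow. □

Finally, we adjust the number of centers and remove repeated points. As in [7], this is done by padding and by a small perturbation. Only exponents $\epsilon\le1$ are meaningful, because $\mathrm{OPT}=0$ when $k\ge n$.

**Theorem 9.** *For every fixed rational $\epsilon$ with $0<\epsilon\le1$, the k-means problem is NP-hard on sets of $n$ distinct points in the plane with $k=\Theta(n^\epsilon)$.*

*Proof.* Start from the instance above and let $N=|S|$. Add $\lceil N^{1/\epsilon}\rceil$ points at the $N$ locations $(-3Di,\,0)$, $1\le i\le N$, with at least one point at each location. Allow $N$ more centers. There are now $n=\Theta(N^{1/\epsilon})$ points and, as $k\le N$, there are $k+N=\Theta(n^\epsilon)$ centers.

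The optimum is unchanged. Putting the extra centers at the new locations shows that it is at most $\mathrm{OPT}\le D$. In an optimal solution, every point is therefore within $\sqrt D$ of its center. The new locations are more than $2\sqrt D$ from each other and from $S$, so they use at least $N$ centers that serve no point of $S$. This leaves at most $k$ centers for $S$, and the cost is at least OPT.

Now move the $i$-th point to the right by $i/(16n^2D^2)$, for $1\le i\le n$. All coordinates were integers, so the points become distinct. For any set of centers, the vector of the $n$ distances to the nearest center changes by at most $\rho=1/(16D^2)$ in Euclidean norm. The new optimum $\mathrm{OPT}'$ thus satisfies $|\sqrt{\mathrm{OPT}'}-\sqrt{\mathrm{OPT}}|\le\rho$, and so
$$|\mathrm{OPT}'-\mathrm{OPT}|\le\rho\,(2\sqrt D+\rho)\le3D\rho<\frac1{4D}.$$
By Lemma 8, $\mathrm{OPT}'\le L$ if and only if $\tau\le t$. □

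Rationality of $\epsilon$ is used only to compute the number of added points. The same proof covers every real $\epsilon\in(0,1]$ for which $N^{1/\epsilon}$ can be computed up to a constant factor in time polynomial in $N$. The padding in [7] implicitly needs such a computation as well.

## References

[1] P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. arXiv:1502.03316, 2015.

[2] T. Bai, J. W. Bjerde, F. V. Fomin, Y. H. More, X. Xu. The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002, 2026.

[3] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, pp. 85–103, 1972.

[4] M. Mahajan, P. Nimbhorkar, K. Varadarajan. The planar k-means problem is NP-hard. *Theoretical Computer Science* 442: 13–21, 2012. Preliminary version in WALCOM 2009.

[5] N. Megiddo, K. J. Supowit. On the complexity of some common geometric location problems. *SIAM Journal on Computing* 13(1): 182–196, 1984.

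[6] C. H. Papadimitriou. Worst-case and probabilistic analysis of a geometric location problem. *SIAM Journal on Computing* 10(3): 542–557, 1981.

[7] A. Vattani. The hardness of k-means clustering in the plane. Manuscript, University of California, San Diego.
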